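# Selling Idle Spectrum With Operation-Time Privacy: The Cost of Using One Auction for Every Activity Pattern

Claude

*Autonomous unpublished manuscript*

***Abstract*—A spectrum administrator can admit more secondary users when primary users are idle, but the winners then reveal who is idle. We study $(\varepsilon,\delta)$-differentially private auctions that never exceed the interference threshold of an active primary user. We ask whether one such auction can compete, at every activity pattern, with the best one tailored to that pattern. The tailored optimum is a linear program that does not depend on $\varepsilon$. Let $L=\Delta\ln N/\varepsilon$, where $N$ counts the secondary users and $\Delta$ is the largest number of winners that one primary user can force out by switching on. For valuations within a constant ratio, our scheme IdleDSS is within a factor $O(1+L)$ of the tailored optimum at every pattern, for any number of primary users. It is truthful in expectation and its payments are private, but in general it solves a convex program of exponential size. Conversely, a loss of $\Omega(L/\ln L)$ is unavoidable when $2\le L\le N^{c/(1+\varepsilon)}$ and $0<\delta\le L^{-2}$, for an absolute constant $c>0$. The hard networks use unrestricted interference matrices. They have polynomial size when $\Delta$ and $1/\varepsilon$ are bounded, and can be much larger otherwise.**

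***Index Terms*—Dynamic spectrum sharing, operation-time privacy, differential privacy, truthful auction, hard constraints, lower bounds.**

## I. Introduction

Dynamic spectrum sharing lets secondary users (SUs) transmit in a band that belongs to primary users (PUs). An active PU must be protected from their total interference. An idle PU needs no protection, so the administrator could sell the room it leaves. However, a winner set that would overload a PU proves that this PU is idle. For a military radar or an earth station, this is sensitive information.

Dong, Gong, Ma and Guo [1] formulated this problem as an auction and proposed PriDSS, which is differentially private with respect to the status of each PU. PriDSS uses the statuses to rank the bidders, but it enforces the thresholds of all PUs, active or not. Thus it never sells idle spectrum. Pure differential privacy forces this behavior [5], so idle spectrum can be sold only under $(\varepsilon,\delta)$-privacy with $\delta>0$.

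How much can then be sold? The optimum without privacy is a poor benchmark, since one idle PU can put it out of reach by a factor $1/\delta$. We compare instead with the best private scheme whose designer was told which activity pattern will occur. That scheme must be safe and private on all patterns, but needs to perform well on only one. Our question is whether a single auction can compete with all these tailored schemes at once.

Our contributions are as follows. First, we compute the tailored optimum $\Phi_\delta(A)$ of every pattern $A$. Second, we design IdleDSS, which draws a tentative winner set from a regularized lottery and then evicts the winners that active PUs cannot tolerate. Finally, we prove a nearly matching lower bound. Write $L=\Delta\ln N/\varepsilon$, where $\Delta$ is the eviction number defined in Section III. It is at most the number of simultaneous winners.

- *Safety and operation-time privacy:* IdleDSS never overloads an active PU. Its winners and payments together are $(\varepsilon,\delta)$-private.
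- *Social welfare at every pattern:* IdleDSS earns at least $\Phi_\delta(A)/\max\{4,64\rho L\}$, where $\rho$ is the ratio of the largest to the smallest possible valuation. The bound does not involve the number of PUs. We do not claim polynomial running time.
- *Truthfulness:* Bidding the true valuation maximizes the expected utility of every SU.
- *Near optimality:* If $2\le L\le N^{c/(1+\varepsilon)}$ and $0<\delta\le L^{-2}$, there is a network on which every safe private scheme loses a factor $\Omega(L/\ln L)$. It has a general interference matrix and at most $N^{\Delta\max\{1,\varepsilon^{-2}\}}$ PUs.

These results give $\varepsilon$ an unexpected role. It is worthless to a designer who knows the pattern, yet it controls the cost of not knowing it. Take equal valuations, patterns that admit one winner, small $\delta$, and any number of PUs. The worst-case loss is $N^{\Omega(1)}$ at $\varepsilon=0$, and $O(\ln N)$ at every fixed $\varepsilon>0$.

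Section II reviews related works and Section III gives the models. Section IV solves the problem for a known pattern. Section V presents IdleDSS and Section VI analyzes it. Section VII proves the lower bound, and Section VIII concludes.

## II. Related Works

We discuss PU privacy, optimization with private constraints, tailored benchmarks, and the techniques that we borrow.

On PU privacy, Bahrak *et al.* [2] obscure operation times with buffer slots and merged intervals. Clark and Psounis [3] study inference from repeated assignments, and Sagduyu *et al.* [4] study inference from obfuscated occupancy reports over time. Our auction and our notion of neighboring inputs come from [1].

On private constraints, Muñoz Medina *et al.* [5] show that a purely private algorithm that never violates a constraint must stay feasible for all databases. They and Benvenuti *et al.* [6] obtain $(\varepsilon,\delta)$-privacy by randomly tightening the constraints. Their loss bounds grow with the sensitivity of a constraint, which here is the whole difference between imposing it and dropping it. Hsu *et al.* [7] and Ene *et al.* [8] allow an entire constraint to be added or removed, but their solutions may violate some constraints.

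On tailored benchmarks, Desfontaines *et al.* [9] give an optimal rule for releasing a set union when each user holds one item. It releases an item with a single holder with probability $\delta$. The closest work in spirit is that of Dick *et al.* [10], who allow several items per user. They attain a dataset-specific upper bound when the item histogram is predicted correctly, and show that no algorithm is optimal on all datasets. Theorem 1 is a simple analogue of their tailoring result.

On techniques, Huang and Kannan [11] showed that maximizing welfare plus entropy yields private and truthful auctions. Entropy with capped weights is used in [7], [8], and regularization is used to stabilize packing algorithms in [13]. Our payments are the self-resampling payments of Babaioff, Kleinberg and Slivkins [12]. The last step of our lower bound limits how well a private algorithm can guess its input, as in fingerprinting [14] and privacy auditing [15].

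Our work differs from these in three respects. Each secret switches a whole constraint on or off, and no active constraint may be violated. The guarantee holds at each pattern against the exact private optimum there. Finally, the lower bound nearly matches it in $N$, $\Delta$ and $\varepsilon$ together, within the stated range. To our knowledge, neither bound was known for such constraints.

## III. System and Adversary Model

### A. System Model

We use the single-channel, single-timeslot model of [1], with a trusted administrator, $M$ PUs and $N\ge3$ SUs. Serving SU $n$ causes interference $I_{n,m}\ge0$ at PU $m$, whose threshold is $I_m^{\rm th}\ge0$. Bids and valuations lie in $[v_{\min},v_{\max}]$ with $v_{\min}>0$. We write $v(W)=\sum_{n\in W}v_n$. Table I lists the main notation.

**TABLE I. Notation**

| Notation | Definition |
|---|---|
| $A\subseteq[M]$ | the pattern, that is, the set of active PUs |
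| $R(W)$ | the PUs overloaded by a set $W$ of SUs |
| $X_m(W)$ | the members of $W$ evicted by PU $m$ |
| $\Delta(A)$ | the eviction number of $A$ |
| $\rho$ | $v_{\max}/v_{\min}$ |
| $\Phi_\delta(A)$ | the tailored optimum at $A$ |

A set $W\subseteq[N]$ *overloads* the PUs in
$$R(W)=\Big\{m:\sum_{n\in W}I_{n,m}>I_m^{\rm th}\Big\}.$$
It is *feasible* for $A$ if $R(W)\cap A=\emptyset$. A *scheme* maps a pattern and a bid vector to random winners and payments. It is *safe* if, on every input, the winner set is feasible with probability one. Its *welfare* is the expected total valuation of the winners.

Let $X_m(W)$ be a smallest subset of $W$ whose removal brings the interference at PU $m$ within its threshold. We remove the strongest interferers first and break ties by index, so this set does not depend on the bids. It is empty exactly when $m\notin R(W)$. The *eviction number* $\Delta(A)$ is the least positive integer that bounds $|X_m(W)|$ for all $m$ and all $W$ feasible for $A$.

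If $A$ admits at most $\gamma\ge1$ winners, then $\Delta(A)\le\gamma$. It can be far smaller. Consider planar cells of fixed size with one bidder each, bounded powers, thresholds bounded away from zero, and path-loss exponent $\alpha>2$. All stations beyond distance $r$ from a PU contribute $O(r^{2-\alpha})$ in total. Only stations within a fixed radius ever need eviction, so $\Delta(A)$ is bounded independently of the network size.

### B. Adversary Model

As in [1], all SUs may collude. The adversary knows the interference matrix, the thresholds, the bids and the scheme. It observes every winner and every payment. Only the pattern and the administrator's random choices are hidden.

*Definition 1 (Operation-Time Privacy):* Two patterns are *neighbors* if they differ in one PU. A scheme $\mathcal M$ is $(\varepsilon,\delta)$*-private* [16] if, for every bid vector, all neighbors $A,A'$ and every event $E$,
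$$\Pr[\mathcal M(A)\in E]\le e^\varepsilon\Pr[\mathcal M(A')\in E]+\delta. \tag{1}$$

## IV. Secondary Users Selection for a Known Pattern

### A. Problem Formulation

Fix the valuations and a pattern $A$. For $\delta\in[0,1]$, consider the following linear program over distributions $\mu$ on the sets feasible for $A$:
$$\Phi_\delta(A)=\max_\mu\ \mathbb E_\mu[v(W)]\quad\text{s.t.}\quad \mu\{W:m\in R(W)\}\le\delta\quad(1\le m\le M). \tag{2}$$
Mixing a solution with the empty set gives
$$\Phi_q(A)\ge(q/\delta)\,\Phi_\delta(A)\qquad(0<q\le\delta). \tag{3}$$

*Theorem 1:* For every $\varepsilon\ge0$, the largest welfare at $A$ of a safe $(\varepsilon,\delta)$-private scheme, with no incentive requirement, is $\Phi_\delta(A)$.

*Proof:* Let $m\notin A$. On the pattern $A\cup\{m\}$, a safe scheme overloads PU $m$ with probability zero. By (1), its winner set on $A$ satisfies
$$\Pr[m\in R(W)]\le\delta. \tag{4}$$
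Hence its distribution on $A$ is feasible in (2).

Conversely, draw $W$ from an optimal solution of (2). On any input $A'$, output $W$ if it is feasible for $A'$, and output $\emptyset$ otherwise. Charge nothing. This scheme is safe and has welfare $\Phi_\delta(A)$ at $A$. For the same draw, two inputs that differ in PU $m$ give different outputs only if $m\in R(W)$. So the scheme is $(0,\delta)$-private. ∎

### B. Simple Schemes Waste the Idle Spectrum

The value $\Phi_0(A)$ is the optimum with all PUs active. It bounds the welfare of PriDSS, and it is attained by ignoring the pattern.

The tailored optimum can be much larger. Let all valuations be 1, and let one active PU permit only one winner. Give each SU two further PUs, which only that SU overloads. Suppose that for $1/\delta\le N$ of the SUs both of these PUs are idle, and that all other PUs are active. Choosing one of these SUs uniformly shows that $\Phi_\delta(A)=1$, whereas $\Phi_0(A)=0$.

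Running the nonprivate auction with probability $\delta$ earns only $\delta$ here. Letting each idle PU announce itself independently with probability $\delta$ earns at most $\delta^{-1}\delta^2=\delta$. IdleDSS will earn $\Omega(\min\{1,\varepsilon/\ln N\})$.

## V. Secondary Users Selection for All Patterns

### A. Background

*Definition 2 (Truthfulness):* A scheme is *truthful in expectation* if, for every pattern and all bids of the other SUs, each SU maximizes its expected value received minus payment by bidding its true valuation.

For distributions on a finite set, let $\mathrm{KL}(\mu\|\nu)=\sum_W\mu(W)\ln(\mu(W)/\nu(W))$. We use an elementary conversion from relative entropy to privacy.

*Lemma 2:* Let $\mu,\mu'$ have full support, and suppose that $\sum_W(\mu(W)-\mu'(W))\ln(\mu(W)/\mu'(W))\le B$. Then $\mu(E)\le e^\varepsilon\mu'(E)+B/\varepsilon$ for every event $E$ and every $\varepsilon>0$. The same holds with $\mu$ and $\mu'$ exchanged.

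*Proof:* Every term of the sum is nonnegative. If $\mu(W)>e^\varepsilon\mu'(W)$, its term is at least $\varepsilon(\mu(W)-e^\varepsilon\mu'(W))$. Sum over these $W$. The hypothesis is symmetric in $\mu$ and $\mu'$. ∎

### B. The IdleDSS Scheme

IdleDSS first draws a *plan* $W\subseteq[N]$, which need not be feasible. Each active PU then makes its evictions, leaving
$$W^A=W\setminus\bigcup_{m\in A}X_m(W).$$
This set is feasible for $A$, so the scheme is safe.

Fix $\varepsilon>0$ and $\delta,\eta\in(0,1)$, where $\eta$ is an accuracy parameter. Set
$$\beta=\frac{8\ln N}{\eta v_{\min}},\qquad \lambda=\frac{\beta v_{\max}}{\varepsilon},\qquad q_0=\frac{\delta}{2\max\{1,\lambda N\}},\qquad \tau=\frac\eta2 .$$
Let $\mathcal P$ be the set of distributions $\mu$ on plans such that, for **every** PU $m$,
$$\mu\{W:m\in R(W)\}\le\frac\delta2,\qquad \mathbb E_\mu|X_m(W)|\le\frac{\delta}{2\lambda}. \tag{5}$$
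These budgets apply to active and idle PUs alike, so $\mathcal P$ is public. The pattern enters only through the objective. By (5), one PU changes that objective very little anywhere on $\mathcal P$.

The reference distribution is $\nu(W)=w(W)/Z$, where $Z=\sum_Ww(W)$ and
$$w(W)=\begin{cases}N^{-|W|},&R(W)=\emptyset,\\ q_0N^{-|W|},&R(W)\ne\emptyset.\end{cases}$$

**Algorithm 1: IdleDSS**

**Input:** Pattern $A$ and bids $v$. **Output:** Winners and payments.

1. Independently for each $n$, set $\xi_n=1$ with probability $1-\tau$. Otherwise draw $\xi_n$ from the density $(1-\tau)\xi^{-\tau}$ on $(0,1)$. Put $\tilde v_n=\xi_nv_n$.
2. Find the $\mu\in\mathcal P$ that maximizes
$$\beta\,\mathbb E_\mu[\tilde v(W^A)]-\mathrm{KL}(\mu\|\nu). \tag{6}$$
3. Draw $W\sim\mu$ and announce the winners $W^A$.
4. Charge a winner $n$ the amount $v_n$ if $\xi_n=1$, and $v_n(1-1/\tau)$ otherwise. Losers pay nothing.

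Steps 1 and 4 are taken from [12]. The objective (6) is continuous and strictly concave on the compact convex set $\mathcal P$. Its maximizer is therefore unique and continuous in $\tilde v$. The set $\mathcal P$ has a point of full support, namely a uniform plan with probability $q_0$ and $\emptyset$ otherwise. Since $-x\ln x$ has infinite slope at zero, the maximizer also has full support.

The program has $2^N$ variables. If only patterns admitting at most $\gamma$ winners matter, one may restrict it to the $O(N^\gamma)$ plans of size at most $\gamma$. The proofs below then give the same welfare at those patterns, and the same privacy and truthfulness at all patterns.

## VI. Performance Analysis

We prove privacy, the welfare guarantee and truthfulness in turn.

### A. Differential Operation-Time Privacy

*Theorem 3:* IdleDSS, including its payments, is $(\varepsilon,\delta)$-private.

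*Proof:* Fix the bids and $\xi$. Let $A'=A\cup\{m\}$, and let $\mu,\mu'$ be the maximizers for $A,A'$. Write $f(W)=\tilde v(W^A)$ and $f'(W)=\tilde v(W^{A'})$. Since $W^{A'}=W^A\setminus X_m(W)$,
$$0\le f(W)-f'(W)\le v_{\max}|X_m(W)|. \tag{7}$$
Both maximizers lie in $\mathcal P$ and have full support. Their first-order conditions give
$$\sum_W\Big(\beta f-\ln\frac\mu\nu\Big)(\mu'-\mu)\le0,\qquad \sum_W\Big(\beta f'-\ln\frac{\mu'}\nu\Big)(\mu-\mu')\le0 .$$
Adding these and using (7) and (5), we get
$$\sum_W(\mu-\mu')\ln\frac{\mu}{\mu'}\le\beta\sum_W(f-f')(\mu-\mu')\le\beta v_{\max}\mathbb E_\mu|X_m(W)|\le\frac{\varepsilon\delta}2 .$$

The sets $W^A$ and $W^{A'}$ are equal unless $m\in R(W)$. So for every family $E$ of winner sets, (5) and Lemma 2 give
$$\mu\{W^A\in E\}\le\mu\{W^{A'}\in E\}+\frac\delta2\le e^\varepsilon\mu'\{W^{A'}\in E\}+\delta .$$
The reverse inequality follows in the same way, because $\mu'$ also satisfies (5).

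The law of $\xi$ does not depend on the pattern. Averaging over $\xi$ shows that the pair $(\xi,W^A)$ is $(\varepsilon,\delta)$-private. The payments are a function of this pair and the bids. ∎

### B. Approximate Social Welfare Maximization

*Theorem 4:* For any pattern $A$, put
$$L=\frac{\Delta(A)\ln N}{\varepsilon},\qquad q=\frac{\delta}{\max\{2,\,16\rho L/\eta\}} .$$
Under truthful bids, the welfare of IdleDSS at $A$ is at least $(1-\eta)\Phi_q(A)$. In particular, for $\eta=1/2$ it is at least
$$\frac{\Phi_\delta(A)}{\max\{4,\,64\rho L\}} .$$

*Proof:* Write $\Phi=\Phi_q(A)$. We may assume $\Phi>0$. Let $\mu^*$ attain $\Phi$ in (2). Since $q=\delta/(2\max\{1,\lambda\Delta(A)\})$ and $1\le\Delta(A)\le N$, we have $q_0\le q\le Nq_0$. Also $q\le\delta/2$ and $\mathbb E_{\mu^*}|X_m(W)|\le q\Delta(A)\le\delta/(2\lambda)$. Hence $\mu^*\in\mathcal P$.

We next bound $\mathrm{KL}(\mu^*\|\nu)$. If $R(W)=\emptyset$, then $\mu^*(W)/w(W)\le N^{|W|}$. Otherwise $W$ is nonempty and $\mu^*(W)\le q$, so $\mu^*(W)/w(W)\le N^{|W|+1}\le N^{2|W|}$. Therefore
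$$\mathrm{KL}(\mu^*\|\nu)\le2\ln N\cdot\mathbb E_{\mu^*}|W|+\ln Z\le\frac{2\Phi\ln N}{v_{\min}}+\ln Z .$$

To bound $\ln Z$, note that $\sum_{W\ne\emptyset}N^{-|W|}\le e-1<2$. If some nonempty set overloads no PU, then $\Phi\ge v_{\min}$ and $\ln Z\le2$. Otherwise $\ln Z\le2q_0$. In that case $\Phi\ge qv_{\min}$, since a nonempty feasible set exists and may be used with probability $q$. In both cases $\ln Z\le2\Phi/v_{\min}$. As $\ln N\ge1$,
$$\mathrm{KL}(\mu^*\|\nu)\le\frac{4\Phi\ln N}{v_{\min}}=\frac{\beta\eta\Phi}{2}.$$

On the support of $\mu^*$ we have $W^A=W$. Compare $\mu$ with $\mu^*$ in (6), and use $\mathrm{KL}(\mu\|\nu)\ge0$. For every $\xi$,
$$\mathbb E_\mu[v(W^A)]\ge\mathbb E_\mu[\tilde v(W^A)]\ge\mathbb E_{\mu^*}[\tilde v(W)]-\eta\Phi/2 .$$
Since $\mu^*$ does not depend on $\xi$ and $\mathbb E\xi_n\ge1-\eta/2$, averaging gives $(1-\eta)\Phi$. The last claim follows from (3). ∎

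### C. Truthfulness

*Theorem 5:* IdleDSS is truthful in expectation. No winner pays more than its bid, and every expected payment is nonnegative.

*Proof:* We check monotonicity and then repeat the calculation of [12]. Fix $A$, an SU $n$, and the scaled bids of the others. Let $x(s)$ be the probability that $n$ wins when $\tilde v_n=s$. The objective (6) equals $\beta s\,\mu\{n\in W^A\}$ plus a term free of $s$, and $\mathcal P$ is free of $s$. Adding the optimality inequalities at $s$ and $s'$ gives $(s-s')(x(s)-x(s'))\ge0$.

Thus $x$ is nondecreasing, and so is the winning probability at bid $t$,
$$\bar x(t)=\mathbb E\,x(\xi_nt)=(1-\tau)x(t)+\tau(1-\tau)t^{\tau-1}\int_0^tx(s)s^{-\tau}ds .$$
The last term is $\Pr[n\text{ wins and }\xi_n<1]$. Multiplying it by $t/\tau$ gives the expected discount in step 4,
$$F(t)=(1-\tau)t^\tau\int_0^tx(s)s^{-\tau}ds .$$
We have $F(0)=0$ and $F'=\bar x$. The expected payment is therefore $t\bar x(t)-\int_0^t\bar x(s)ds\ge0$. An SU with valuation $\bar v$ that bids $t$ instead of $\bar v$ loses $\int_t^{\bar v}(\bar x(s)-\bar x(t))ds\ge0$ in expected utility. The bound on realized payments is immediate from step 4. ∎

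*Remark:* A realized payment can be negative. A standard posted price avoids this and improves the dependence on $\rho$. Draw $j$ uniformly from $\{0,\dots,\lfloor\log_2\rho\rfloor\}$ and keep the SUs bidding at least $2^jv_{\min}$. Run steps 2 and 3 on them with unit values and $\eta=1/2$, and charge each winner $2^jv_{\min}$. A bid now decides only participation, so this variant is truthful.

The proofs above use $N$ only as an upper bound on the number of bidders, so they apply at each price. Restrict an optimal solution of (2) to the remaining SUs, and note that the prices not exceeding $v_n$ sum to at least $v_n/2$. The variant is thus private and loses a factor $O((1+L)\ln(2\rho))$.

## VII. Performance Limits

We now compare IdleDSS with all safe private schemes, whether or not they are truthful or efficient.

*Theorem 6:* There are absolute constants $c,C>0$ with the following property. Let $N,\Delta$ be positive integers, let $\varepsilon>0$, and put $\theta=\min\{1,\varepsilon\}$ and $L=\Delta\ln N/\varepsilon$. Suppose that
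$$2\le L\le N^{c/(1+\varepsilon)}. \tag{8}$$
Then there is a network with $N$ SUs of valuation 1 and at most $N^{\Delta/\theta^2}$ PUs on which the following holds. For every $\delta$ and every safe $(\varepsilon,\delta)$-private scheme, there is a pattern $A$ admitting at most $\Delta$ winners at which the scheme's welfare is at most
$$C\,\frac{\ln L}{L}\cdot\frac{\delta}{q}\cdot\Phi_q(A)\qquad\text{for all }0<q\le L^{-2}.$$
Moreover, $\Phi_q(A)>0$ for these $q$.

For $0<\delta\le L^{-2}$, taking $q=\delta$ gives the loss $\Omega(L/\ln L)$. The theorem also shows that a constant fraction of $\Phi_q$ requires $\delta/q=\Omega(L/\ln L)$. So for bounded $\rho$ and fixed $\eta$, both parts of Theorem 4 are optimal in this range up to a factor $O(\ln L)$.

The construction encodes a secret word $z$ in the pattern. Each SU carries a short exact claim about $z$, which safety enforces, and a long noisy guess about $z$. The claims are short enough that a tailored lottery can spread them over many PUs. We then add idle PUs, called sentinels. The sentinel of a word $u$ is overloaded by any SU whose claim agrees with $u$ but whose guess fits $u$ poorly. By (4), the winners must guess $z$ well except with probability $\delta$, and privacy limits how often they can do so.

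### A. Parameters and Short Lists

Throughout, $c$ is a sufficiently small absolute constant. Set
$$Q=\Big\lceil\frac{8(e^{2\varepsilon}-1)}\theta\Big\rceil,\qquad b=\Big\lfloor\frac{\ln N}{2000\,\varepsilon\theta}\Big\rfloor,\qquad D=\Delta b,\qquad g=\lceil8\ln D\rceil .$$
If $\varepsilon\le1$, then $17\le Q\le52$. If $\varepsilon>1$, then $52\le Q\le8e^{2\varepsilon}$. In both cases,
$$\frac{e^{2\varepsilon}-1}{Q}\le\frac\theta8,\qquad e^\varepsilon\le Q,\qquad \ln Q\le\frac{5\varepsilon}\theta,\qquad \ln(1+4\theta^2Q)\le208\,\varepsilon\theta. \tag{9}$$

By (8), $\ln N\ge(\varepsilon/\theta)(\ln L)/c$. The number rounded down to $b$ is thus at least $(\ln L)/(2000c\theta^2)$, and rounding loses at most a factor of two. Also $1/\theta\le L$. For small $c$ it follows that
$$100\le D\le L^2,\qquad \theta D\ge L/4000,\qquad \theta^2b\ge100\ln D. \tag{10}$$

We consider words in $[Q]^D$ whose coordinates form the array $[b]\times\mathbb Z_\Delta$. Let $d(\cdot,\cdot)$ be the fraction of positions in which two words of equal length differ. We use three kinds of objects.

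- A *gate* $T=(k_1,\dots,k_g)$ is a sequence of coordinates. It reads $z_T\in[Q]^g$ from a word $z$.
- A *shift* $a\in\mathbb Z_\Delta^b$ partitions the coordinates into $\Delta$ *tracks* $J_{a,i}=\{(j,a_j+i):j\in[b]\}$, for $i\in\mathbb Z_\Delta$. A track $J$ reads $z_J\in[Q]^b$.
- A *guess* $h\in[Q]^b$ has score $S(h,x)=\sum_{j=1}^b(\mathbf 1[h_j=x_j]-1/Q)$ against $x\in[Q]^b$. It *fits* $x$ if $S(h,x)\ge\theta b/4$.

The next lemma keeps the number of SUs within $N$.

*Lemma 7:* There are multisets $\mathcal T$ of gates, $\mathcal S$ of shifts and $\mathcal H$ of guesses, with $|\mathcal T|\,Q^g\,|\mathcal S|\,\Delta\,|\mathcal H|\le N$, that satisfy the following.

1. For uniform $T\in\mathcal T$, each coordinate lies in $T$ with probability at most $(g+1)/D$. If $d(u,z)>1/8$, then $\Pr[u_T=z_T]\le2/D$.
2. Let $d(u,z)\le1/8$. For uniform $a\in\mathcal S$, the probability that some track $J$ of $a$ has $d(u_J,z_J)>1/4$ is at most $2/D$.
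3. Each $x\in[Q]^b$ has a distribution $P_x$ on $\mathcal H$ such that $P_x\{h\text{ does not fit }y\}\le4/D^2$ whenever $d(x,y)\le1/4$.

*Proof:* We use Hoeffding's inequality [17]: the mean of $s$ independent variables, each in an interval of length one, exceeds its expectation by $\zeta$ with probability at most $e^{-2s\zeta^2}$. The same bound holds for the lower tail. By a union bound, for any $K$ events there is a sample of $\lceil\zeta^{-2}\ln(2K)\rceil$ points on which every frequency is within $\zeta$ of the probability. In each use below $K\le2Q^{2D}$, so $\ln(2K)\le DQ$.

For property 1, choose $g$ independent uniform coordinates. The two probabilities are at most $g/D$ and $(7/8)^g\le1/D$. Sampling with $\zeta=1/D$ gives $|\mathcal T|\le D^3Q$.

For property 2, choose a uniform shift. The $b$ coordinates of a given track are independent, and $\mathbb E\,d(u_J,z_J)=d(u,z)$. The probability that some track fails is at most $\Delta e^{-b/32}\le1/D$, by (10). Sampling with $\zeta=1/D$ gives $|\mathcal S|\le D^3Q$.

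For property 3, let $r=\lceil b(1/Q+\theta(1-1/Q))\rceil$, and define $\theta'$ by $r/b=1/Q+\theta'(1-1/Q)$. Since $b\theta\ge2$, we have $\theta\le\theta'\le\min\{1,2\theta\}$. Let $G_x$ be the set of guesses that agree with $x$ in exactly $r$ positions. Its density $\pi=|G_x|/Q^b$ does not depend on $x$.

Form a noisy copy $h$ of $x$ as follows. Independently keep each symbol with probability $\theta'$, and otherwise redraw it uniformly. The number of agreements is binomial with integer mean $r$, which is its mode. So $\Pr[h\in G_x]\ge1/(b+1)$, and given this event $h$ is uniform on $G_x$. If $d(x,y)\le1/4$, then
$$\mathbb E\,S(h,y)=\theta'b\,\big(1-d(x,y)-1/Q\big)\ge\theta b/2 .$$
By Hoeffding's inequality and (10), the fraction of $G_x$ that does not fit $y$ is at most $(b+1)e^{-\theta^2b/8}\le D^{-2}$.

The noisy copy gives each point of $G_x$ probability $Q^{-b}e^{b\ell}$, where $\ell$ is the relative entropy of a Bernoulli$(r/b)$ law from a Bernoulli$(1/Q)$ law. Jensen's inequality gives $\ell\le\ln(1+\theta'^2(Q-1))$. By (9), $b\ell\le208\,\varepsilon\theta b\le(\ln N)/9$. Hence $\pi\ge N^{-1/9}/(2D)$.

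Now sample uniform guesses with $\zeta=\pi/D^2$, for the events $G_x$ and $\{h\in G_x:h\text{ does not fit }y\}$. This gives $|\mathcal H|\le5D^7QN^{2/9}$. Let $P_x$ be uniform on the sampled points in $G_x$. Its failure probability is at most $(2\pi/D^2)/(\pi/2)=4/D^2$.

Finally, the product in the statement is at most $5D^{14}Q^{g+3}N^{2/9}$. By (8)–(10),
$$\ln(5D^{14}Q^{g+3})=O\big((1+\varepsilon)\ln L\big)=O(c\ln N).$$
So the product is at most $N$ for small $c$. ∎

### B. The Network

Create one SU for each label $(T,\sigma,J,h)$, where $T\in\mathcal T$, $\sigma\in[Q]^g$, $J$ is a track of a shift in $\mathcal S$, and $h\in\mathcal H$. Repeat labels if needed to reach exactly $N$ SUs.

There are three kinds of PUs. Every threshold is 1, and every interference not listed is 0.

- For each coordinate $k$, a *capacity PU* receives interference 1 from every SU with $k\in J$.
- For each coordinate $k$ and each $s\in[Q]$, the *symbol PU* $(k,s)$ receives interference 2 from every SU with $(k_l,\sigma_l)=(k,s)$ for some $l$.
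- For each word $u\in[Q]^D$, the *sentinel* $u$ receives interference 2 from every SU such that $\sigma=u_T$ and $h$ does not fit $u_J$.

By (9), $Q^D\le N^{\Delta/(400\theta^2)}$. Thus $M\le3Q^D\le N^{\Delta/\theta^2}$.

For a word $z$, the pattern $A_z$ consists of all capacity PUs and all symbol PUs $(k,s)$ with $s\ne z_k$. Every sentinel is idle. A set is feasible for $A_z$ exactly when its members have disjoint tracks and each has $\sigma=z_T$. In particular, it has at most $\Delta$ members.

*Lemma 8:* For every $z$ and every $0<q\le L^{-2}$, we have $\Phi_q(A_z)\ge q\Delta D/(g+1)$.

*Proof:* Choose $T\in\mathcal T$ and $a\in\mathcal S$ uniformly. For each track $J$ of $a$, draw $h\sim P_{z_J}$ and select an SU labeled $(T,z_T,J,h)$. This gives a feasible set of $\Delta$ winners. We bound the overload probability of each idle PU by Lemma 7.

The symbol PU $(k,z_k)$ is overloaded only if $k\in T$, which has probability at most $(g+1)/D$. A sentinel $u$ with $d(u,z)>1/8$ is overloaded only if $u_T=z_T$, which has probability at most $2/D$. A sentinel $u$ with $d(u,z)\le1/8$ is overloaded only if some selected guess does not fit $u_J$. This has probability at most $2/D+4\Delta/D^2\le6/D$.

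All three bounds are at most $\kappa=(g+1)/D$, and $q\le L^{-2}\le\kappa$ by (10). Use this lottery with probability $q/\kappa$ and the empty set otherwise. ∎

### C. The Welfare of a Single Scheme

*Lemma 9:* Let $W$ be the winner set of a safe $(\varepsilon,\delta)$-private scheme on $A_z$, where $z$ is uniform. Then $\mathbb E|W|\le24\Delta\delta/\theta$.

*Proof:* A winner set with disjoint tracks defines a partial word $\hat z$. If coordinate $k$ lies on a winner's track, $\hat z_k$ is the symbol that this winner's guess assigns to $k$. Otherwise $\hat z_k=\bot$. We bound the expectation of
$$Y=\sum_k\Big(\mathbf 1[\hat z_k=z_k]-\frac{\mathbf 1[\hat z_k\ne\bot]}Q\Big)=\sum_{(T,\sigma,J,h)\in W}S(h,z_J)$$
from both sides.

Every winner has $\sigma=z_T$. So unless the sentinel $z$ is overloaded, every winner's guess fits $z_J$, and $Y\ge\theta b|W|/4$. In all cases, $\theta b|W|/4-Y\le D/4+D/Q\le D$. By (4), the sentinel $z$ is overloaded with probability at most $\delta$. Hence
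$$\mathbb EY\ge\frac{\theta b}4\,\mathbb E|W|-D\delta. \tag{11}$$

For the upper bound, fix a coordinate $k$ and all other symbols of $z$. Let $\Pr_s$ denote probabilities when $z_k=s$. Let $\Pr_\circ$ refer to the pattern that is the same except that all $Q$ symbol PUs of $k$ are active. This pattern is a neighbor of each of the $Q$ patterns. Its capacity PUs are active, so $\hat z$ is defined there too.

Put $p=Q^{-1}\sum_s\Pr_s[\hat z_k\ne\bot]$. Applying (1) and averaging over $s$ gives $\Pr_\circ[\hat z_k\ne\bot]\le e^\varepsilon p+\delta$. Applying (1) in the other direction, and using $e^\varepsilon\le Q$, we get
$$\frac1Q\sum_s\Pr\nolimits_s[\hat z_k=s]\le\frac{e^\varepsilon}Q\Pr\nolimits_\circ[\hat z_k\ne\bot]+\delta\le\frac{e^{2\varepsilon}}Q\,p+2\delta .$$
By (9), the $k$th term of $Y$ has conditional expectation at most $\theta p/8+2\delta$. Exactly $b|W|$ coordinates have $\hat z_k\ne\bot$. Averaging over the other symbols and summing over $k$ therefore gives
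$$\mathbb EY\le\frac{\theta b}8\,\mathbb E|W|+2D\delta. \tag{12}$$
Together, (11) and (12) give $\mathbb E|W|\le24D\delta/(\theta b)=24\Delta\delta/\theta$. ∎

*Proof of Theorem 6:* By Lemma 9, the welfare at some $A_z$ is at most $24\Delta\delta/\theta$. By Lemma 8, $\Phi_q(A_z)>0$ and
$$\frac{24\Delta\delta}{\theta}\le\frac{24(g+1)}{\theta D}\cdot\frac\delta q\cdot\Phi_q(A_z).$$
By (10), $g+1=O(\ln L)$ and $\theta D\ge L/4000$. ∎

*Corollary 10:* Consider unit valuations and patterns that admit at most one winner.

1. For fixed $\varepsilon>0$, IdleDSS loses a factor $O(\ln N)$ on every network.
2. For fixed $\varepsilon\ge1$, large $N$ and $0<\delta\le(\ln N)^{-2}$, some network with at most $N$ PUs forces a loss of $\Omega(\ln N/\ln\ln N)$.
3. For $\varepsilon=0$, large $N$ and $0<\delta\le N^{-c}$, some network forces a loss of $N^{\Omega(1)}$. No polynomial bound on its number of PUs is claimed.

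*Proof:* Part 1 is Theorem 4, and part 2 is Theorem 6 with $\Delta=1$ and $q=\delta$. For part 3, a $(0,\delta)$-private scheme is also $(\varepsilon,\delta)$-private for $\varepsilon=N^{-c/2}\ln N\le1$. Then $L=N^{c/2}$ satisfies (8), and Theorem 6 applies with $q=\delta$. ∎

## VIII. Conclusion

For a known activity pattern, the idle spectrum that can be sold safely and privately depends on $\delta$ but not on $\varepsilon$. For valuations within a constant ratio, one auction that is truthful in expectation comes within $O(1+\Delta\ln N/\varepsilon)$ of this optimum at every pattern. In the range of Theorem 6, no bound independent of the number of PUs can improve this factor by more than its logarithm. We have not closed that logarithmic gap. We also leave open whether the dependence on $\Delta$ is needed when there are only polynomially many PUs.
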